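\documentclass[11pt,a4paper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cW}{\mathcal W}
\newcommand{\cU}{\mathcal U}
\newcommand{\cA}{\mathcal A}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\DeclareMathOperator{\dist}{dist}

\title{The Exact High-Dimensional Error of Wasserstein Distributionally Robust Estimators at Every Radius and Every Order}
\author{Claude}
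\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aolaritei, Shafiee and D\"orfler computed the limiting error of type-2 Wasserstein distributionally robust linear regression when the dimension is proportional to the sample size. Their theorem needs a small radius, a smooth loss, a bounded parameter set, an error below the signal strength, and isotropic Gaussian features. We remove all five restrictions and treat every Wasserstein order $p\in[1,\infty]$. The error is given by a single minimax problem in four scalar variables, and we prove that this problem determines it uniquely. The convergence is locally uniform in the radius. The features may be correlated, and for delocalized signals their independent components need only a finite variance. For Gaussian features we also determine the prediction error under a broad class of non-Euclidean transportation costs, including the $\ell_\infty$ cost.
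\end{abstract}

\section{Introduction}

We observe $n$ samples $y_i=\theta_0^\top x_i+z_i$, with empirical distribution $\widehat{\mathbb P}_n$, and wish to recover $\theta_0\in\R^d$. Given a convex loss $L$, the Wasserstein \emph{distributionally robust estimation} (DRE) problem is
\begin{equation}\label{eq:dre}
\min_{\theta\in\Theta}\ \sup_{\mathbb Q:\,W_p(\mathbb Q,\widehat{\mathbb P}_n)\le\kappa/\sqrt d}\ \E_{\mathbb Q}\big[L(Y-\theta^\top X)\big],
\qquad \Theta=\{\theta:\|\theta\|\le R\sqrt d\}.
\end{equation}
Here $p\in[1,\infty]$, $\kappa>0$ and $R\in(0,\infty]$. The distance $W_p$ is the least $L^p$ norm of $\|X-X'\|$ over couplings of $(X,Y)$ and $(X',Y')$ with $Y=Y'$. We want the exact error of the solutions of \eqref{eq:dre} when $d/n\to\rho\in(0,\infty)$.

Aolaritei, Shafiee and D\"orfler \cite{ASD} studied this question for $p\in\{1,2\}$. Their radius parameter $\varepsilon_0$ corresponds to $\kappa=\varepsilon_0^{1/p}\sqrt{d/n}$. For $p=1$, and for the squared loss with $p=2$, problem \eqref{eq:dre} is a penalized regression, to which the convex Gaussian minimax theorem (CGMT) applies as in \cite{TOH,TAH}. Their main result \cite[Theorem~4.5]{ASD} treats $p=2$ and losses with no penalized form. It assumes isotropic Gaussian features, an $M$-smooth loss, and $2\sigma\le R<\infty$, where $\sigma=\lim\|\theta_0\|/\sqrt d$. It also requires
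\begin{equation}\label{eq:small}
\kappa^2\le\frac1{M^2R^2}\,\min_{\theta\in\Theta}\frac1n\sum_{i=1}^nL'(y_i-\theta^\top x_i)^2 .
\end{equation}
The error is then obtained by comparing two scalar problems, provided both predict an error below $\sigma^2$. If their values coincide, only an upper bound results. Correlated and non-Gaussian features are left open \cite[Remark~4.17 and Section~6]{ASD}. Two other lines of work are close to ours.
\begin{itemize}
\item \textbf{Other orders.} The order $p=\infty$ is adversarial training. Javanmard, Soltanolkotabi and Hassani \cite{JSH} found its exact asymptotics for the squared loss and isotropic Gaussian features. For the squared loss and $2\le p\le\infty$, Stefansson, V\"avinggren and Ribeiro \cite{SVR} recently proved finite-sample upper bounds on the in-sample error. We know of no exact proportional asymptotics for general losses when $p\in(1,\infty)\setminus\{2\}$, or when $p=2$ and \eqref{eq:small} fails.
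\item \textbf{Universality.} Non-Gaussian features have been analyzed for objectives consisting of a sum of losses and a penalty \cite{EK,OT,MS,HS,ZLTL}. The closest framework, due to Han and Shen \cite{HS}, needs an $\ell_\infty$ bound on the estimator, and its application to robust regression uses more than six moments. The recent work \cite{ZLTL} allows dependent coordinates, assuming a Poincar\'e inequality and a smooth loss. In \eqref{eq:dre}, the samples are coupled through the transportation budget, and the objective need not be smooth or strongly convex.
\end{itemize}

We work in the following setting.

\begin{assumption}[High-dimensional asymptotics]\label{as:data}~
\begin{enumerate}[label=(\roman*)]
\item $x_i=\Sigma^{1/2}a_i/\sqrt d$. The entries $a_{ij}$ are independent with mean $0$ and variance $1$, and their squares are uniformly integrable over $i,j,n$.
\item The $z_i$ are i.i.d.\ copies of a fixed random variable $Z$, independent of the features.
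\item $d/n\to\rho\in(0,\infty)$, and the spectrum of $\Sigma$ lies in a fixed compact interval $\mathcal I\subset(0,\infty)$. There are measures $\mu,\nu$ on $\mathcal I$, with $\sigma^2=\nu(\mathcal I)\in(0,\infty)$, such that for all continuous $\varphi$
\[
d^{-1}\operatorname{tr}\varphi(\Sigma)\to\textstyle\int\varphi\,d\mu,\qquad d^{-1}\theta_0^\top\varphi(\Sigma)\theta_0\to\int\varphi\,d\nu .
\]
\item Either the $a_{ij}$ are Gaussian, or $\|\Sigma^k\theta_0\|_\infty=o(\sqrt d)$ for each integer $k\ge0$.
\end{enumerate}
\end{assumption}

Condition (i) holds for i.i.d.\ entries from any fixed standardized law. When $\Sigma$ is diagonal, the second alternative in (iv) says that $\|\theta_0\|_\infty/\|\theta_0\|\to0$. We take $\theta_0$ deterministic. An independent random signal satisfying (iii) and (iv) in probability is covered by conditioning.

\paragraph{Contributions.}
\begin{itemize}
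\item[1)] \textbf{Every radius and every order.} Theorem~\ref{thm:main} gives the limiting error for all $\kappa>0$, $p\in[1,\infty]$ and $R\le\infty$, with no smoothness of $L$ and no bound on the error. Uniqueness of the limit is part of the conclusion. The convergence is locally uniform in $\kappa$, which justifies tuning the radius on the limiting curve.
\item[2)] \textbf{Correlated and non-Gaussian features.} The theorem holds under Assumption~\ref{as:data}, so it answers the two questions of \cite{ASD} mentioned above. Proposition~\ref{prop:spike} shows that condition (iv) cannot be dropped.
\item[3)] \textbf{Non-Euclidean costs.} For Gaussian features, Theorem~\ref{thm:norm} allows more general transportation norms. The norm enters only through a Gaussian width.
\end{itemize}

\paragraph{Paper organization.} Section~\ref{sec:cmp} contains the probabilistic tools. Section~\ref{sec:dre} uses them to bound the robust objective from both sides. Section~\ref{sec:err} states the main results, and Section~\ref{sec:end} lists open problems. The proofs are in the appendices.

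\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean norm and w.p.a.~1 for ``with probability approaching one''. Constants $C$ do not depend on $n$ and may change between lines. The variable $G$ and the vectors $g\in\R^n$, $h\in\R^d$ are standard Gaussian, independent of each other and of the data. The normalized Gaussian width of a nonempty bounded set is $\omega(\cW)=n^{-1/2}\,\E\sup_{w\in\cW}h^\top w\ge0$. A convex function $\ell$ has conjugate $\ell^*$ and Moreau envelope $e_\ell(y;\gamma)=\inf_x\{\ell(x)+(y-x)^2/(2\gamma)\}$, with $e_\ell(\cdot\,;0)=\ell$. We put
\[
b=\theta/\sqrt d,\qquad b_0=\theta_0/\sqrt d,\qquad w(b)=\Sigma^{1/2}(b-b_0).
\]
The matrix $A$ has rows $-a_i^\top$, so that the vector of residuals is $z+Aw(b)$.

\section{A Minimax Comparison Inequality}\label{sec:cmp}

We start from Gordon's inequality \cite{Gor}, in the form used in \cite{TOH}.

\begin{fact}[Gordon's inequality]\label{fact:gordon}
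Let $\Gamma\in\R^{n\times d}$ have i.i.d.\ standard Gaussian entries. For finite families $(w_k)$ in $\R^d$ and $(u_l)$ in $\R^n$, and real numbers $\psi_{kl}$ and $t$,
\[
\Pr\Big(\min_k\max_l\{u_l^\top\Gamma w_k+\psi_{kl}\}<t\Big)\le2\Pr\Big(\min_k\max_l\{\|w_k\|g^\top u_l+\|u_l\|h^\top w_k+\psi_{kl}\}\le t\Big).
\]
\end{fact}

Call a sequence of $n\times d$ matrices \emph{admissible} if the entries satisfy Assumption~\ref{as:data}(i) and $d/n$ has a limit in $(0,\infty)$. Transposition preserves admissibility. Fix thresholds $\delta_n\to0$ with $\delta_n\ge n^{-1/4}$, and let $w^\flat$ be the vector with coordinates $w_j\mathbf 1\{|w_j|\le\delta_n\}$. \emph{When $A$ is Gaussian, we put $w^\flat=w$ instead.}

\begin{proposition}[One-sided comparison]\label{prop:cmp}
Let $A$ be admissible and $K\ge1$. For each $n$, take nonempty sets $\cW\subset\{w\in\R^d:\|w\|\le K\}$ and $\cU\subset\{u\in\R^n:\|u\|_\infty\le K/\sqrt n\}$. Let $\chi:\cW\to\R$ be bounded below, let $\psi:\cU\to\R$ be bounded above, and let $\hat u=\hat u(g)$ be measurable and $\cU$-valued. Suppose that, for a constant $c$, w.p.a.~1
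\begin{equation}\label{eq:ao}
\inf_{w\in\cW}\Big\{\frac{\|w^\flat\|\,g^\top\hat u+\|\hat u\|\,h^\top w}{\sqrt n}+\chi(w)+\psi(\hat u)\Big\}\ge c .
\end{equation}
Then, for each $\eta>0$, w.p.a.~1
\begin{equation}\label{eq:po}
\inf_{w\in\cW}\sup_{u\in\cU}\Big\{\frac{u^\top Aw}{\sqrt n}+\chi(w)+\psi(u)\Big\}\ge c-\eta .
\end{equation}
\end{proposition}

The statement holds for arbitrary deterministic sequences. By conditioning, $\chi$, $\psi$ and $\hat u$ may therefore also depend on a random element independent of $(A,g,h)$.

Since $\cW$ carries no $\ell_\infty$ constraint, we will not need to bound the coordinates of the estimator. The proof uses Lindeberg's method for smoothed minimax values \cite{Cha,HS}. The separation of large and small coordinates follows Oymak and Tropp \cite{OT} and Sawhney and Sellke \cite{SS}. We apply the replacement to exponential moments, as is done for sums in \cite{EL}.

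The second tool converts a small Euclidean error in the residuals into a small uniform error. It is an inequality of Kashin type \cite{Kas}, which we prove by the small-ball method \cite{Men}.

\begin{lemma}[Correction of residuals]\label{lem:kashin}
Let $A$ be admissible. There is $C_0$ such that, w.p.a.~1, every $v\in\R^n$ can be written as $v=Aw+e$ with $\max\{\|w\|,\|e\|_\infty\}\le C_0\|v\|/\sqrt n$.
\end{lemma}

\section{Wasserstein Distributionally Robust Estimation}\label{sec:dre}

\begin{assumption}[Loss and noise]\label{as:loss}~
\begin{enumerate}[label=(\roman*)]
\item $L:\R\to[0,\infty)$ is convex, $L(0)=0$ and $L\not\equiv0$. If $R=\infty$, then $\underline L(s):=\min\{L(s),L(-s)\}\to\infty$ as $s\to\infty$.
\item If $p<\infty$, then $L(u)\le C(1+|u|^p)$. If $p=\infty$, then $L$ grows at most polynomially and vanishes only at $0$.
\item $\E|Z|<\infty$ and $\E L(2Z)<\infty$.
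\end{enumerate}
\end{assumption}

For $p<\infty$, the growth bound is necessary for the objective of \eqref{eq:dre} to be finite at any $\theta\ne0$. For $\lambda,s\ge0$, define
\[
L_{\lambda,s}(y)=\sup_{\Delta\in\R}\{L(y+s\Delta)-\lambda|\Delta|^p\}\quad(p<\infty),\qquad
L_{\lambda,s}(y)=\max_{|\Delta|\le1}L(y+s\Delta)\quad(p=\infty).
\]
This function may be infinite and is at least $L(y)$. As a supremum of continuous convex functions, it is lower semicontinuous and \emph{jointly convex in $(y,\lambda,s)$}. The next reduction is known \cite{BM,GK,WLM}. We include its short proof.

\begin{fact}[Reduction to the residuals]\label{fact:dual}
The objective of \eqref{eq:dre} equals $\cR_n(z+Aw(b),\kappa\|b\|)$, where
\begin{equation}\label{eq:Rn}
\cR_n(v,s):=\sup_{\Delta}\frac1n\sum_{i=1}^n\E L(v_i+s\Delta_i)=\min_{\lambda\ge0}\Big\{\lambda+\frac1n\sum_{i=1}^nL_{\lambda,s}(v_i)\Big\}.
\end{equation}
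The supremum is over random variables with $n^{-1}\sum_i\E|\Delta_i|^p\le1$, or with $|\Delta_i|\le1$ if $p=\infty$. If $W_p$ is built from another norm, with dual norm $N$, then $N(b)$ replaces $\|b\|$.
\end{fact}

By the first expression, $\cR_n$ is finite, convex and nondecreasing in $s$. It also satisfies
\begin{equation}\label{eq:shift}
\cR_n(v,s)\ge\underline L(s),\qquad \cR_n(v+e,s)\le\cR_n(v,s+\|e\|_\infty).
\end{equation}
In particular, \eqref{eq:dre} has a solution.

In \cite{ASD}, the bound \eqref{eq:small} makes a dual formulation involving $L^*$ concave in the dual variable. We conjugate $L_{\lambda,s}$ instead, which is convex at every radius. The loss, the noise and the order then enter only through
\begin{equation}\label{eq:Phi}
\Phi(\alpha,\tau,s)=\min\big\{\lambda+\E L_{\lambda,s}(Z+\alpha G+D):\ \lambda\ge0,\ \|D\|_{L^2}\le\tau\big\},\qquad\alpha,\tau,s\ge0,
\end{equation}
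where $D$ ranges over functions of $(Z,G)$.

\begin{lemma}[Properties of $\Phi$]\label{lem:Phi}
Under Assumption~\ref{as:loss}, the following hold.
\begin{enumerate}[label=(\roman*)]
\item The minimum in \eqref{eq:Phi} is attained, and $\Phi$ is finite, convex and continuous on $[0,\infty)^3$.
\item $\Phi$ is nondecreasing in $\alpha$, nonincreasing in $\tau$ and strictly increasing in $s$. Also $\Phi(\alpha,\tau,s)\ge\underline L(s)$.
\item $\Phi(\alpha+\epsilon,\tau+\epsilon,s)\le\Phi(\alpha,\tau,s)$ for $\epsilon\ge0$.
\item If $0\le\alpha'<\alpha$, then either $\Phi(\alpha',\tau,s)<\Phi(\alpha,\tau,s)$, or $\Phi(\alpha',\tau',s)\le\Phi(\alpha,\tau,s)$ for some $\tau'\in[0,\tau)$.
\item $\Phi(\alpha,\tau,s)=\min_{\lambda\ge0}\sup_{\beta>0}\{\lambda-\beta\tau/2+\E\,e_{L_{\lambda,s}}(Z+\alpha G;\tau/\beta)\}$.
\end{enumerate}
\end{lemma}

The next two lemmas identify $\Phi(\alpha,\tau,s)$ as the least robust loss over a set of radius $\alpha$ and width $\tau$. In both, Assumptions~\ref{as:data} and~\ref{as:loss} hold, $\alpha,\tau,s\ge0$ and $\eta>0$ are fixed, and the sets $\cW_n\subset\R^d$ are deterministic and nonempty.

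\begin{lemma}[Lower bound]\label{lem:low}
Suppose that the $\cW_n$ are uniformly bounded, that $\|w^\flat\|\ge\alpha$ on $\cW_n$, and that $\limsup\omega(\cW_n)\le\tau$. Then w.p.a.~1
\[
\inf_{w\in\cW_n}\cR_n(z+Aw,s)\ge\Phi(\alpha,\tau,s)-\eta .
\]
\end{lemma}

\begin{lemma}[Upper bound]\label{lem:up}
Let $\cW_n$ be convex, and let $w_n:\R^d\to\R^d$ be $C/\sqrt d$-Lipschitz. Suppose that $w_n(h)\in\cW_n$ w.p.a.~1, and that
\[
\|w_n(h)\|\le\alpha+o_P(1),\qquad h^\top w_n(h)/\sqrt n\ge\tau-o_P(1).
\]
If $A$ is not Gaussian, suppose also that $\|\E w_n(h)\|_\infty\to0$. Then w.p.a.~1 there is $w$ with
\[
\dist(w,\cW_n)\le\eta,\qquad\cR_n(z+Aw,s)\le\Phi(\alpha,\tau,s)+\eta .
\]
\end{lemma}

\section{High-Dimensional Error Analysis}\label{sec:err}

\subsection{Euclidean Transportation Cost}

For $c\in[0,1]$ and $t\ge0$, let $\pi_c(x)=cx+1-c$. Define nonnegative functions $\alpha,\tau,r$ of $(c,t)$ by
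\[
\alpha^2=(1-c)^2\!\int\!\frac{x\,d\nu}{\pi_c^2}+t^2\!\int\!\frac{x^2\,d\mu}{\pi_c^2},\qquad
\tau=\sqrt\rho\,t\!\int\!\frac{x\,d\mu}{\pi_c},\qquad
r^2=c^2\!\int\!\frac{x^2\,d\nu}{\pi_c^2}+t^2\!\int\!\frac{x\,d\mu}{\pi_c^2}.
\]

\begin{theorem}[Performance of the DRE]\label{thm:main}
Let Assumptions~\ref{as:data} and~\ref{as:loss} hold, with $p\in[1,\infty]$ and $R\in(0,\infty]$. For every $\kappa>0$, the outer minimum in
\begin{equation}\label{eq:main}
\cV(\kappa)=\min_{\substack{c\in[0,1],\ t\ge0\\ r\le R}}\ \min_{\lambda\ge0}\ \sup_{\beta>0}\ \Big\{\lambda-\frac{\beta\tau}2+\E\,e_{L_{\lambda,\kappa r}}\Big(Z+\alpha G;\frac\tau\beta\Big)\Big\}
\end{equation}
is attained at exactly one pair $(c_\kappa,t_\kappa)$. The optimal value of \eqref{eq:dre} converges in probability to $\cV(\kappa)$. For continuous $\varphi:\mathcal I\to\R$, put
\[
\cE_\varphi(\kappa)=(1-c_\kappa)^2\int\frac{\varphi(x)}{\pi_{c_\kappa}(x)^2}\,d\nu+t_\kappa^2\int\frac{x\,\varphi(x)}{\pi_{c_\kappa}(x)^2}\,d\mu .
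\]
Then $\cE_\varphi$ is continuous and, for all $0<\kappa_1\le\kappa_2<\infty$,
\begin{equation}\label{eq:conv}
\sup_{\kappa\in[\kappa_1,\kappa_2]}\ \sup_{\hat\theta}\ \Big|\frac1d(\hat\theta-\theta_0)^\top\varphi(\Sigma)(\hat\theta-\theta_0)-\cE_\varphi(\kappa)\Big|\overset P\longrightarrow0,
\end{equation}
where $\hat\theta$ ranges over all solutions of \eqref{eq:dre} at radius $\kappa$.
\end{theorem}

The choice $\varphi=1$ gives the estimation error, and $\varphi(x)=x$ gives the prediction error.

\begin{remark}[Isotropic features]
If $\Sigma=I_d$, then
\[
\alpha^2=(1-c)^2\sigma^2+t^2,\qquad\tau=\sqrt\rho\,t,\qquad r^2=c^2\sigma^2+t^2,
\]
and $\|\hat\theta-\theta_0\|^2/d\to(1-c_\kappa)^2\sigma^2+t_\kappa^2$ in probability. The expected envelope is jointly convex in $(\alpha,\tau,r,\lambda)$, nondecreasing in $\alpha$ and $r$, and concave in $\beta$. So \eqref{eq:main} is then a convex-concave problem.
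\end{remark}

\begin{remark}[Comparison with \cite{ASD}]
The hypotheses of \cite[Theorem~4.5]{ASD} imply ours. The gain is largest when $\rho>1$. For isotropic Gaussian features, the minimum-norm interpolator has $\|\theta\|^2/d\to\sigma^2/\rho+\E Z^2/(\rho-1)$. If this is below $4\sigma^2$, the interpolator lies in $\Theta$ for every $R\ge2\sigma$. The right side of \eqref{eq:small} is then zero, and no positive radius is allowed. This happens for the values $\rho=1.2$, $\sigma^2=1$, $\E Z^2=0.1$ simulated in \cite{ASD}, where a separate result for the squared loss is used.
\end{remark}

\begin{remark}[Radius tuning]
Let $\kappa_\star$ minimize $\cE_1$ on $[\kappa_1,\kappa_2]$. By \eqref{eq:conv}, the estimation error at $\kappa_\star$ exceeds the least error over this interval by $o_P(1)$. Thus no radius in the interval does asymptotically better, even if it is chosen using the data and $\theta_0$.
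\end{remark}

\begin{example}[Huber loss]
Let $p=2$ and $L=e_{|\cdot|}(\cdot\,;1)$. For $\lambda>0$ and $a=s^2/(2\lambda)$, we have $L_{\lambda,s}(y)=\max_{|u|\le1}\{uy-(1-a)u^2/2\}$. Hence
\[
e_{L_{\lambda,s}}(y;\gamma)=e_{|\cdot|}\big(y;\gamma+(1-a)_+\big)+(a-1)_+/2 .
\]
The analysis of \cite{ASD} is confined to $a\le1$, where the maximization over $u$ is concave. For $a>1$, the effective loss is the absolute value plus a constant.
\end{example}

Without Assumption~\ref{as:data}(iv), the limit can depend on the law of the entries.

\begin{proposition}[Localized signals]\label{prop:spike}
Let $L=|\cdot|$, $Z=0$, $\Sigma=I_d$, $\theta_0=\sqrt d\,e_1$, $R=\infty$ and $\kappa=0.9$. For every $p$ and all sufficiently small $\rho$, w.p.a.~1 the error $\|\hat\theta-\theta_0\|^2/d$ equals $1$ for Gaussian entries and $0$ for Rademacher entries.
\end{proposition}

\subsection{Non-Euclidean Transportation Costs}

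Now build $W_p$ from a norm on $\R^d$ with dual norm $N=N_d$. Put $\varpi_n(\epsilon)=\omega(\{b:\|b\|\le1,\ N(b)\le\epsilon\})$. We assume
\begin{equation}\label{eq:N}
N(b)\le\|b\|\ \text{ for all }b,\qquad\lim_{\epsilon\to0}\limsup_{n\to\infty}\varpi_n(\epsilon)=0 .
\end{equation}
This covers the transportation norms $d^{1/2-1/q}\|\cdot\|_q$ for $2\le q\le\infty$. Indeed, they satisfy $\|b\|_1/\sqrt d\le N(b)\le\|b\|$, and for every $M>0$ this gives
\[
\varpi_n(\epsilon)\le\sqrt{d/n}\,\big(M\epsilon+\|G\mathbf 1\{|G|>M\}\|_{L^2}\big).
\]

\begin{theorem}[Performance for general norms]\label{thm:norm}
Let Assumptions~\ref{as:data} and~\ref{as:loss} and condition \eqref{eq:N} hold, with Gaussian entries and $R=\infty$. Suppose that $Z$ is not almost surely constant. Fix $p\in[1,\infty]$ and $\kappa>0$, and put
\[
\cW_n(\alpha,r)=\{w(b):\|w(b)\|\le\alpha,\ N(b)\le r\}.
\]
For large $n$, the deterministic convex problem
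\begin{equation}\label{eq:width}
\min_{\alpha,r\ge0:\ \cW_n(\alpha,r)\ne\emptyset}\ \Phi\big(\alpha,\omega(\cW_n(\alpha,r)),\kappa r\big)
\end{equation}
has a solution. For any choice $(\alpha_n,r_n)$ of solutions,
\[
\sup_{\hat\theta}\big|\,d^{-1}\|\Sigma^{1/2}(\hat\theta-\theta_0)\|^2-\alpha_n^2\big|\overset P\longrightarrow0,
\]
where $\hat\theta$ ranges over all solutions of \eqref{eq:dre}.
\end{theorem}

\section{Conclusion and Future Work}\label{sec:end}

The error of the Wasserstein DRE is governed, at every radius and order, by the convex function $\Phi$ and a Gaussian width. Three questions remain open here.
\begin{enumerate}
\item \emph{Rates.} Our compactness arguments give no rate of convergence, and they do not cover $\kappa\to0$ with $n$.
\item \emph{Universality for general norms.} Theorem~\ref{thm:norm} is proved only for Gaussian features. Extending it requires control of $w-w^\flat$, which a norm such as $\|\cdot\|_1/\sqrt d$ does not detect.
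\item \emph{Other designs.} Random orthogonal designs, also proposed in \cite{ASD}, lie outside Assumption~\ref{as:data}.
\end{enumerate}

\appendix

\section{Proofs for Section~\ref{sec:cmp}}

\begin{proof}[Proof of Proposition~\ref{prop:cmp}]
\textbf{Step 1: We truncate the entries.} Skip this step if $A$ is Gaussian. Let $\bar a_{ij}$ be $A_{ij}\mathbf 1\{|A_{ij}|\le M\}$, centered and rescaled to variance one. The entries of $A-\bar A$ are independent and centered. By uniform integrability, their variances are at most $\epsilon_M^2$, where $\epsilon_M\to0$ as $M\to\infty$. Symmetrization and contraction over the rows give
\[
\E\sup_{u\in\cU,\,w\in\cW}\frac{|u^\top(A-\bar A)w|}{\sqrt n}\le\frac{K^2}n\,\E\sup_{\|w\|\le1}\|(A-\bar A)w\|_1\le K^2\epsilon_M\big(1+4\sqrt{d/n}\big).
\]
Hypothesis \eqref{eq:ao} does not involve $A$. By Markov's inequality, it suffices to treat uniformly bounded entries and then let $M\to\infty$.

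\textbf{Step 2: We discretize.} Now $\|A\|_{\rm op}+\|g\|+\|h\|\le C\sqrt n$ w.p.a.~1. Partition each of $\cW$ and $\cU$ into at most $e^{C_1n}$ cells of diameter at most $\epsilon$. In each cell choose a point at which $\chi$ is within $\epsilon$ of its infimum on the cell, or $\psi$ is within $\epsilon$ of its supremum. Replace $\hat u$ by the point chosen in its cell.

W.p.a.~1, \eqref{eq:ao} holds for these finite sets with $c-C\epsilon$ in place of $c$, and the left side of \eqref{eq:po} is at least its finite version minus $C\epsilon$. So we may assume $|\cW|,|\cU|\le e^{C_1n}$. For Gaussian $A$, Fact~\ref{fact:gordon} completes the proof.

\textbf{Step 3: We divide $\cW$ into $e^{o(n)}$ classes.} Label $w$ by the set $S=\{j:|w_j|>\delta_n\}$ and the integer vector $(\lfloor n^{2/5}|w_j|\rfloor)_j$. The set has at most $K^2\sqrt n$ elements. The sum of the integers is at most the sum of their squares, hence at most $K^2n^{4/5}$. So there are $e^{o(n)}$ labels.

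Fix the class $\cA$ of vectors with a given label, and let $m_j=\max_{w\in\cA}|w_j|\le\delta_n$ for $j\notin S$. For any single $w\in\cA$ we have $m_j\le|w_j|+n^{-2/5}$. Therefore, uniformly over classes,
\begin{equation}\label{eq:cubes}
\sum_{j\notin S}m_j^3\le4(K^2\delta_n+dn^{-6/5})=o(1).
\end{equation}
For a matrix $\Xi$, put
\[
H_{w,u}(\Xi)=\frac{u^\top\Xi w^\flat+u^\top A(w-w^\flat)}{\sqrt n}+\chi(w)+\psi(u),\qquad X_\cA(\Xi)=\min_{w\in\cA}\max_{u\in\cU}H_{w,u}(\Xi).
\]
The left side of \eqref{eq:po} is $\min_\cA X_\cA(A)$. The first term of $H$ uses only the columns outside $S$. The second uses only the submatrix $A_S$ of columns in $S$.

\textbf{Step 4: We replace the columns outside $S$.} With $\zeta=C_1/\eta$, let
\[
F(\Xi)=-\frac1\zeta\log\sum_{w\in\cA}\Big(\sum_{u\in\cU}e^{\zeta nH_{w,u}(\Xi)}\Big)^{-1},\qquad\text{so that}\quad|F-nX_\cA|\le\eta n .
\]
Each $nH_{w,u}$ is affine in $\Xi_{ij}$, with slope at most $Km_j$ in absolute value. Differentiating the two nested log-sum-exp functions gives $|\partial_{ij}^kF|\le Cm_j^k$ for $k=1,2,3$.

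Put $\vartheta=\eta/K^4$, and view $\Psi=e^{-\vartheta F}$ as a function of $x=\Xi_{ij}$ alone. Then $|\Psi^{(k)}|\le Cm_j^k\Psi$ for $k\le3$, and $\Psi(x)\le e^{Cm_j|x|}\Psi(0)$. If $\xi$ is either $A_{ij}$ or a standard Gaussian, Taylor's formula yields
\[
\E\Psi(\xi)=\Psi(0)+\tfrac12\Psi''(0)+O(m_j^3)\Psi(0).
\]
For large $n$ we have $|\Psi''(0)|\le\Psi(0)$, so the two expectations have ratio at most $1+Cm_j^3$. Replace the entries one at a time by those of an independent Gaussian matrix $\Gamma$. By \eqref{eq:cubes}, uniformly over classes,
\begin{equation}\label{eq:lind}
\E\big[e^{-\vartheta nX_\cA(A)}\mid A_S\big]\le e^{2\vartheta\eta n+o(n)}\,\E\big[e^{-\vartheta nX_\cA(\Gamma)}\mid A_S\big].
\end{equation}

\textbf{Step 5: We apply Gordon's inequality.} Define $\phi_\cA$ like $X_\cA(\Gamma)$, with $\|w^\flat\|g^\top u+\|u\|h^\top w^\flat$ in place of $u^\top\Gamma w^\flat$. We have $\|w-w^\flat\|_1\le K^2/\delta_n\le K^2n^{1/4}$. Since $\hat u$ is independent of $A$, Hoeffding's inequality and the Gaussian tail bound give $\|A^\top\hat u\|_\infty+\|h\|_\infty\le\log n$ w.p.a.~1. Choosing $u=\hat u$ and using \eqref{eq:ao}, we obtain $\min_\cA\phi_\cA\ge c-\eta$ w.p.a.~1.

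Consequently, the event $\Omega=\{\Pr(\min_\cA\phi_\cA\ge c-\eta\mid A)\ge1/2\}$ has probability tending to one. It is contained in each of the events $\Omega_\cA=\{\Pr(\phi_\cA\ge c-\eta\mid A_S)\ge1/2\}$.

The function $\phi_\cA$ is $K^2\sqrt{2/n}$-Lipschitz in $(g,h)$. On $\Omega_\cA$, Gaussian concentration and Fact~\ref{fact:gordon} give
\[
\Pr\big(X_\cA(\Gamma)<c-\eta-t\mid A_S\big)\le2e^{-nt^2/(4K^4)}\qquad(t>0).
\]
Integrating, $\E[e^{-\vartheta n(X_\cA(\Gamma)-c+\eta)}\mid A_S]\le e^{K^4\vartheta^2n+o(n)}=e^{\vartheta\eta n+o(n)}$. By \eqref{eq:lind} and Markov's inequality, on $\Omega_\cA$,
\[
\Pr\big(X_\cA(A)<c-5\eta\mid A_S\big)\le e^{-\vartheta\eta n+o(n)}.
\]
A union bound gives $\Pr(\min_\cA X_\cA(A)<c-5\eta)\le\Pr(\Omega^c)+e^{-\vartheta\eta n+o(n)}\to0$. As $\eta$ is arbitrary, the proof is complete.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kashin}]
The convex set $\{Aw+e:\|w\|\le1,\ \|e\|_\infty\le1\}$ has support function $\|A^\top u\|+\|u\|_1$. It suffices to bound this below by a constant times $\sqrt n$ on the unit sphere. Only the set $\mathcal T=\{u:\|u\|=1,\ \|u\|_1\le c\sqrt n\}$ needs attention, where $c>0$ is chosen below.

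Consider all linear combinations $\xi$ of entries of $A$ with a unit coefficient vector. By the truncation in Step~1 above, each is the sum of a variable with fourth moment at most $C_M$ and one with variance at most $\epsilon_M^2$. Their squares are therefore uniformly integrable. In particular, $\E f(\xi)\ge2c_1$ for some $c_1>0$, where $f(x)=\min\{|x|,1\}$.

Let $Y=\sup_{u\in\mathcal T}|d^{-1}\sum_j\{f((A^\top u)_j)-\E f((A^\top u)_j)\}|$, and let $\varsigma$ be a vector of independent random signs. Apply symmetrization and contraction over the columns, and split the coordinates of $A\varsigma/\sqrt d$ at level $M$. This gives
\[
\E Y\le\frac4d\,\E\sup_{u\in\mathcal T}|u^\top A\varsigma|\le4\sqrt{n/d}\,\Big(Mc+\sup_\xi\|\xi\mathbf 1\{|\xi|>M\}\|_{L^2}\Big).
\]
Choose $M$ and then $c$ so that $\E Y\le c_1/2$. By the bounded differences inequality, $Y\le c_1$ w.p.a.~1. On this event, $\|A^\top u\|\ge\|A^\top u\|_1/\sqrt d\ge c_1\sqrt d$ for all $u\in\mathcal T$.
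\end{proof}

\section{Proofs for Section~\ref{sec:dre}}

\begin{proof}[Proof of Fact~\ref{fact:dual}]
A distribution in the ambiguity set moves each $x_i$ by a random vector and leaves $y_i$ fixed. A displacement of norm $l$ changes the residual by at most $lN(\theta)$, with equality along a fixed line. This gives the first expression, and settles $p=\infty$.

For $p<\infty$, let $V(m)$ be the supremum when the budget $1$ is replaced by $m\ge0$. It is finite, nondecreasing, and concave because laws can be mixed. For all $\lambda\ge0$,
\[
V(1)\le\lambda+\sup_{m\ge0}\{V(m)-\lambda m\}=\lambda+\frac1n\sum_iL_{\lambda,s}(v_i).
\]
Equality holds when $\lambda$ is a supergradient of $V$ at $1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:Phi}]
(i) The objective in \eqref{eq:Phi} is jointly convex in $(\alpha,s,\lambda,D)$. It is lower semicontinuous by Fatou's lemma, and hence weakly lower semicontinuous. It is finite at $D=0$ for large $\lambda$, by the growth condition and $L(z+x)\le\frac12L(2z)+\frac12L(2x)$. The variable $\lambda$ is bounded on sublevel sets, and balls of $L^2$ are weakly compact. So the minimum is attained, and $\Phi$ is finite, convex and lower semicontinuous. Such a function on a polyhedron is continuous \cite[Theorem~10.2]{Roc}.

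(ii) Monotonicity in $\tau$ is clear. Extended to $\alpha\in\R$, the function $\Phi$ is even and convex in $\alpha$, so it is nondecreasing for $\alpha\ge0$.

Let $s>0$, let $(\lambda,D)$ be optimal, and put $V=Z+\alpha G+D$. Then $\Phi(\alpha,\tau,s)\ge\E L(V+s\Delta)$ whenever $\|\Delta\|_{L^p}\le1$. Taking $\Delta=\pm1$ with the sign of $V$ gives $\Phi(\alpha,\tau,s)\ge\E L(V)+\underline L(s)$. For $p=\infty$ this exceeds $\E L(V)$. For $p<\infty$, let $\Delta$ be independent of $V$, equal to $\pm M$ with probability $M^{-p}/2$ each and to $0$ otherwise. The quantity $L(V+sM)+L(V-sM)-2L(V)$ is nonnegative and tends to infinity with $M$. So $\E L(V+s\Delta)>\E L(V)$ for large $M$.

In both cases $\Phi(\alpha,\tau,s)>\E L(V)\ge\Phi(\alpha,\tau,0)$. A convex function on $[0,\infty)$ with a strict minimum at $0$ is strictly increasing.

(iii) Replace $D$ by $D-\epsilon G$.

(iv) Let $(\lambda,D)$ be optimal at $(\alpha,\tau,s)$, and put $\ell=L_{\lambda,s}$. Write $\alpha G=\alpha'G'+\alpha''G''$ with independent standard Gaussians and $\alpha''>0$. Let $D'=\E[D\mid Z,G']$. By Jensen's inequality,
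\[
\E\ell(Z+\alpha'G'+D')\le\E\ell(Z+\alpha G+D).
\]
If $\|D'\|_{L^2}<\tau$, the second alternative holds. Otherwise $D=D'$, and the two arguments of $\ell$ differ by the independent Gaussian $\alpha''G''$. The function $\ell\ge L$ is nonnegative and unbounded, so it is not affine. Jensen's inequality is then strict, which gives the first alternative.

(v) Fix $\lambda$, and put $\ell=L_{\lambda,s}$ and $Y=Z+\alpha G$. The function $V(m)=\inf\{\E\ell(Y+D):\E D^2\le m\}$ is convex, nonincreasing and lower semicontinuous on $[0,\infty)$. Pointwise minimization gives $\inf_m\{V(m)+m/(2\gamma)\}=\E e_\ell(Y;\gamma)$. By the Fenchel--Moreau theorem,
\begin{equation}\label{eq:lag}
\inf_{\|D\|_{L^2}\le\tau}\E\ell(Y+D)=\sup_{\gamma>0}\Big\{\E e_\ell(Y;\gamma)-\frac{\tau^2}{2\gamma}\Big\},
\end{equation}
where both sides may be infinite. For $\tau>0$, substitute $\gamma=\tau/\beta$. For $\tau=0$, assertion (v) is the definition of $\Phi$.
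\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:low}]
Write $\Phi$ for $\Phi(\alpha,\tau,s)$. Fix $\lambda\ge0$, and put $\ell=L_{\lambda,s}$ and $Y=Z+\alpha G$. We first show that w.p.a.~1
\begin{equation}\label{eq:fixed}
\lambda+\inf_{w\in\cW_n}\frac1n\sum_i\ell\big(z_i+(Aw)_i\big)\ge\Phi-\eta .
\end{equation}
We may assume $\ell\not\equiv\infty$. Let $U_K(y)$ maximize $uy-\ell^*(u)-\gamma u^2/2$ over $|u|\le K$. The maximum is nonnegative and increases to $e_\ell(y;\gamma)$ as $K\to\infty$. Use \eqref{eq:lag}, monotone convergence, and $\tau x\le\gamma x^2/2+\tau^2/(2\gamma)$. They give $\gamma$ and $K$ such that $U=U_K(Y)$ satisfies
\[
\lambda+\E[UY-\ell^*(U)]-\tau\|U\|_{L^2}>\Phi-\eta .
\]
Here $\ell^*(U)$ is integrable, since it is bounded below and at most $UY$. As $U_K$ is nondecreasing, $\E[UG]\ge0$.

Apply Proposition~\ref{prop:cmp} with $\chi=0$, $\cU=n^{-1/2}([-K,K]\cap\operatorname{dom}\ell^*)^n$, and
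\[
\psi(u)=\frac1n\sum_i\{\sqrt n\,u_iz_i-\ell^*(\sqrt n\,u_i)\},\qquad\hat u_i=\frac{U_K(z_i+\alpha g_i)}{\sqrt n}.
\]
Gaussian concentration gives $\inf_{\cW_n}h^\top w/\sqrt n\ge-\tau-o_P(1)$. By the law of large numbers, the left side of \eqref{eq:ao} is at least
\[
\alpha\E[UG]-\tau\|U\|_{L^2}+\E[UZ-\ell^*(U)]-o_P(1).
\]
Now \eqref{eq:po} and the Fenchel--Young inequality prove \eqref{eq:fixed}.

Use \eqref{eq:fixed} for the finitely many multiples $\lambda$ of $\eta$ in $[0,\Phi+\eta]$. Since $L_{\lambda,s}$ is nonnegative and nonincreasing in $\lambda$, the minimum in \eqref{eq:Rn} is at least $\Phi-2\eta$ throughout $\cW_n$, w.p.a.~1.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:up}]
It suffices to prove the claim along a further subsequence of any subsequence. By Gaussian concentration and monotonicity in $\alpha$, we may assume $\|w_n(h)\|\to\alpha$ in probability and in mean. Choose $s'>s$ with $\Phi(\alpha,\tau,s')<\Phi(\alpha,\tau,s)+\eta$, and let $(\lambda,D)$ attain $\Phi(\alpha,\tau,s')$. Fix $\epsilon\in(0,1)$. The constants $C$ below depend neither on $\epsilon$ nor on $K$.

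\textbf{Step 1: We freeze the large coordinates.} Write $w_n(h)=w^0+\xi$ with $w^0=\E w_n(h)$. Then $\limsup\|w^0\|\le\alpha$, and Gaussian concentration gives $\E\xi_j^4\le C/d^2$. Let $S=\{j:|w^0_j|>K/\sqrt d\}$, so that $|S|\le Cd/K^2$.

Let $w^1$ equal $w^0$ on $S$ and $0$ elsewhere. Let $\hat w(h)$ vanish on $S$, and elsewhere equal $w_n(h)$ clipped to $[-2K/\sqrt d,2K/\sqrt d]$. The clipping error in coordinate $j\notin S$ is at most $(|\xi_j|-K/\sqrt d)_+\le\sqrt d\,\xi_j^2/K$. Thus $\E\|w^1+\hat w-w_n(h)\|^2\le C/K^2$. By concentration, we can fix $K$ so that $\|w^1+\hat w-w_n(h)\|\le\epsilon$ w.p.a.~1. Then $\hat w$ lies w.p.a.~1 in the compact convex set
\[
\mathcal C=\{w:\ w_S=0,\ \|w\|_\infty\le2K/\sqrt d,\ \dist(w^1+w,\cW_n)\le\epsilon\}.
\]
On the complementary event, redefine $\hat w$ as a fixed point of $\mathcal C$. Along a subsequence, $\|w^1\|\to\alpha_1\le\alpha$. With $\alpha_2=(\alpha^2-\alpha_1^2)^{1/2}$, w.p.a.~1
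\begin{equation}\label{eq:what}
\big|\|\hat w\|-\alpha_2\big|\le C\sqrt\epsilon,\qquad h^\top\hat w\ge(\tau-C\epsilon)\sqrt n .
\end{equation}

The coordinates of $Aw^1$ are independent and converge in law to $\mathcal N(0,\alpha_1^2)$, uniformly in the row. This is immediate for Gaussian $A$, and otherwise follows from Lindeberg's theorem and $\|w^1\|_\infty\to0$. Their variances also converge. Quantile coupling thus gives a standard Gaussian vector $g'$ with $\|Aw^1-\alpha_1g'\|=o_P(\sqrt n)$. It is a function of $A_S$ and of independent auxiliary randomness.

\textbf{Step 2: We define the target residuals.} Consider the compact convex set
\[
\mathcal D=\{v:\ \|v\|\le(\alpha+\tau+1)\sqrt n,\ \ \cR_n(z+v,s')\le\Phi(\alpha,\tau,s)+\eta\}.
\]
Let $\tilde g=(\alpha_1g'+\alpha_2g)/\alpha$, or $\tilde g=g$ if $\alpha=0$. Put $\mathbf D_i=D(z_i,\tilde g_i)$. By \eqref{eq:Rn} and the law of large numbers, $\hat v=\alpha_1g'+\alpha_2g+\mathbf D$ lies in $\mathcal D$ w.p.a.~1. Set $\chi(u)=\max_{v\in\mathcal D}u^\top(\alpha_1g'-v)/\sqrt d$, or $\chi=0$ if $\mathcal D$ is empty. This function depends only on $(z,g')$.

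\textbf{Step 3: We use the transposed comparison.} Let $\tilde A$ be $A$ with the columns in $S$ resampled. It is independent of $(z,g')$ and agrees with $A$ on $\mathcal C$. Apply Proposition~\ref{prop:cmp} to $\tilde A^\top$, with thresholds $d^{-1/4}$ and $\psi=0$. The outer variable $u$ ranges over the unit ball of $\R^n$, the inner set is $\mathcal C$, and $\hat w(h)$ plays the role of $\hat u$. Taking $v=\hat v$ in $\chi$, the expression in \eqref{eq:ao} is at least
\[
d^{-1/2}\big\{\|u^\flat\|\,h^\top\hat w+(\|\hat w\|-\alpha_2)\,g^\top u-u^\top\mathbf D\big\}.
\]
The vector $u-u^\flat$ has at most $\sqrt d$ nonzero entries, and the $\mathbf D_i$ are i.i.d.\ with second moment at most $\tau^2$. Hence $u^\top\mathbf D\le\|u^\flat\|\tau\sqrt n+o_P(\sqrt n)$ uniformly in $u$. By \eqref{eq:what}, the last display is at least $-C\sqrt\epsilon$ for all $u$, w.p.a.~1.

The left side of \eqref{eq:po} equals $-d^{-1/2}\dist(A\mathcal C+\alpha_1g',\mathcal D)$, by the minimax theorem. So w.p.a.~1 there are $w^2\in\mathcal C$ and $v\in\mathcal D$ with $\|A(w^1+w^2)-v\|\le C\sqrt{\epsilon n}$.

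\textbf{Step 4: We correct the residuals.} By Lemma~\ref{lem:kashin}, $A(w^1+w^2)-v=Aw'+e$ with $\|w'\|,\|e\|_\infty\le C\sqrt\epsilon$. Put $w=w^1+w^2-w'$. For small $\epsilon$, we have $\dist(w,\cW_n)\le\eta$ and $\|e\|_\infty\le s'-s$. By \eqref{eq:shift},
\[
\cR_n(z+Aw,s)=\cR_n(z+v+e,s)\le\cR_n(z+v,s')\le\Phi(\alpha,\tau,s)+\eta .\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:err}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We study the scalar problem through a convex problem on a Hilbert space, a device used for other estimators in \cite{MRSY,BK}. Fix $\kappa>0$.

\textbf{Step 1: We set up the limit problem.} Let $\mathcal H=L^2(\nu)\oplus L^2(\mu)$ and $B_0=(1,0)$. For $B=(f,k)\in\mathcal H$, put
\[
\alpha(B)=\|\sqrt x\,(B-B_0)\|,\qquad\tau(B)=\sqrt\rho\int\sqrt x\,k\,d\mu,\qquad J(B)=\Phi\big(\alpha(B),\tau(B)_+,\kappa\|B\|\big).
\]
We minimize $J$ over $\|B\|\le R$. If $\tau(B)\le0$ and $k\ne0$, replacing $k$ by $0$ strictly lowers $J$. On the closed convex set $\{\tau(B)\ge0,\ \|B\|\le R\}$, the function $J$ is convex and continuous with bounded sublevel sets. So the minimum $J_\star$ is attained, and all minimizers have $\tau(B)\ge0$.

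\textbf{Step 2: The minimizer is unique.} We use two observations.

(a) \emph{If $B\ne0$ is a minimizer, then $\Phi(\alpha(B),\tau',\kappa\|B\|)>J_\star$ for all $\tau'\in[0,\tau(B))$.} Suppose not, and put $\epsilon'=(\tau(B)-\tau')/2$. For small $\epsilon>0$, the point $(1-\epsilon)B$ has $\alpha\le\alpha(B)+\epsilon'$, $\tau\ge\tau'+\epsilon'$, and a smaller norm. By Lemma~\ref{lem:Phi}(ii) and (iii), its value is below $J_\star$, which is impossible.

(b) \emph{A minimizer of the form $B=(f,0)$ equals $0$ or $B_0$.} Otherwise $r=\|B\|$ and $\alpha=\alpha(B)$ are positive. The point $B_\epsilon=((1-\epsilon^2/r^2)^{1/2}f,\epsilon)$ has norm $r$. It satisfies $\alpha(B_\epsilon)\le\alpha+C\epsilon^2$ and $\tau(B_\epsilon)=c_1\epsilon$ with $c_1>0$. With $s=\kappa r$, convexity of $\Phi$ gives, for small $\epsilon$,
\[
J(B_\epsilon)-J(B)\le C\epsilon^2\{\Phi(\alpha+1,0,s)-\Phi(\alpha,0,s)\}+\frac{c_1\epsilon}\alpha\{\Phi(\alpha,\alpha,s)-\Phi(\alpha,0,s)\}.
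\]
By Lemma~\ref{lem:Phi}(iii) and (iv), $\Phi(\alpha,\alpha,s)\le\Phi(0,0,s)<\Phi(\alpha,0,s)$. The right side is therefore negative for small $\epsilon$, a contradiction.

Suppose that $B_1\ne B_2$ are minimizers, with midpoint $\bar B$. Let $\bar\alpha$ and $\bar r$ be the averages of $\alpha(B_i)$ and of $\|B_i\|$. Then
\[
J_\star\le J(\bar B)\le\Phi(\bar\alpha,\tau(\bar B),\kappa\bar r)\le J_\star .
\]
Strict monotonicity in $s$ forces $\|\bar B\|=\bar r>0$. Lemma~\ref{lem:Phi}(iv) and (a) force $\alpha(\bar B)=\bar\alpha$. Equality in these two triangle inequalities shows that the line through $B_1$ and $B_2$ contains both $0$ and $B_0$. The segment $[B_1,B_2]$ then consists of minimizers of the form $(f,0)$, contradicting (b). Denote the unique minimizer by $B_\star$.

\textbf{Step 3: We reduce to two scalars.} For $c\in[0,1]$, minimize $c\,\alpha(B)^2+(1-c)\|B\|^2$ on the hyperplane $\tau(B)=\tau(B_\star)$. The solution is
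\[
B^c=\big(cx/\pi_c(x),\ t\sqrt x/\pi_c(x)\big),
\]
where $t\ge0$ is fixed by the constraint and is continuous in $c$. By comparison with $B_\star$, the closed sets $\{c:\alpha(B^c)\le\alpha(B_\star)\}$ and $\{c:\|B^c\|\le\|B_\star\|\}$ cover $[0,1]$. They contain $1$ and $0$ respectively, so they intersect. At a common point, $B^c$ is feasible and $J(B^c)\le J_\star$. Hence $B_\star=B^c$.

Distinct pairs $(c,t)$ give distinct elements of $\mathcal H$, because $\nu\ne0$ and $cx/\pi_c(x)$ is strictly increasing in $c$. On these elements, $\alpha(B),\tau(B),\|B\|$ are the functions $\alpha,\tau,r$ of Section~\ref{sec:err}. By Lemma~\ref{lem:Phi}(v), problem \eqref{eq:main} has a unique minimizing pair and $\cV(\kappa)=J_\star$. Moreover, $\cE_\varphi(\kappa)=\langle B_\star-B_0,\varphi\cdot(B_\star-B_0)\rangle$.

\textbf{Step 4: We bound the optimal value from above.} Write $M_\kappa(b)=\cR_n(z+Aw(b),\kappa\|b\|)$. For a pair $P=(f,k)$ of continuous functions, put
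\[
T_nP=f(\Sigma)b_0+k(\Sigma)h/\sqrt d .
\]
Realize the vectors $h=h_n$ on one probability space. Gaussian tail bounds, the Borel--Cantelli lemma and polynomial approximation show that, almost surely,
\begin{equation}\label{eq:typ}
\langle T_nP,T_nP'\rangle\to\langle P,P'\rangle\ \text{ for all continuous }P,P',\qquad\|\Sigma^jh\|_\infty=O(\log n)\ \text{ for all }j\ge0 .
\end{equation}
Take $B=(1-\epsilon')B_\star$ with $\epsilon'\in(0,1)$, so that $\|B\|<R$. Apply Lemma~\ref{lem:up} with tolerance $\eta'$ to
\[
w_n(h)=w(T_nB),\qquad\cW_n=\{w(b):\|b\|\le\|B\|+\eta'\},\qquad(\alpha,\tau,s)=(\alpha(B),\tau(B),\kappa\|B\|+\epsilon').
\]
Its condition on $\|\E w_n(h)\|_\infty$ follows from Assumption~\ref{as:data}(iv) by polynomial approximation. We obtain $b$ with $\|b\|\le\|B\|+C\eta'$ and $\cR_n(z+Aw(b),s)\le\Phi(\alpha,\tau,s)+\eta'$. Choose $\epsilon'$ small and then $\eta'$ small. It follows that for each $\epsilon>0$ there is $\kappa_+>\kappa$ with
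\begin{equation}\label{eq:ub}
\min_{\|b\|\le R}M_{\kappa_+}(b)\le J_\star+\epsilon\quad\text{w.p.a.~1}.
\end{equation}

\textbf{Step 5: We prove a deterministic stability statement.} In the non-Gaussian case, choose $\delta_n\to0$ so slowly that $\delta_n\ge n^{-1/4}$ and $\|\Sigma^jb_0\|_\infty=o(\delta_n)$ for every $j$. Put $Q_n(b)=(b-b_0)^\top\varphi(\Sigma)(b-b_0)$. Fix any sequence $(h_n)$ satisfying \eqref{eq:typ}. Suppose that $\|b_n\|\le R$ and that, along a subsequence, with $w_n=w(b_n)$,
\[
\|b_n\|\to r<\infty,\qquad\|w_n^\flat\|\to\alpha,\qquad h_n^\top w_n/\sqrt n\to\tau .
\]
We claim that $\Phi(\alpha,\tau_+,\kappa r)\ge J_\star$, and that equality implies $Q_n(b_n)\to\cE_\varphi(\kappa)$.

By diagonal extraction and the Riesz theorem, along a further subsequence there is $B\in\mathcal H$ with $\|B\|\le r$ and $\langle b_n,T_nP\rangle\to\langle B,P\rangle$ for all continuous $P$. Since $\Sigma^{1/2}T_nP=T_n(\sqrt xP)$ and $b_0=T_nB_0$,
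\[
\langle w_n,T_nP\rangle\to\langle\sqrt x\,(B-B_0),P\rangle .
\]
The choice $P=(0,1)$ gives $\tau(B)=\tau$. For polynomial $P$, the same limit holds with $w_n^\flat$ in place of $w_n$. Indeed, in the non-Gaussian case $\|w_n-w_n^\flat\|_1\le C/\delta_n$ and $\|T_nP\|_\infty=o(\delta_n)$. Polynomials are dense in $\mathcal H$, so $\alpha(B)\le\alpha$. Thus
\[
J_\star\le J(B)\le\Phi(\alpha,\tau_+,\kappa\|B\|)\le\Phi(\alpha,\tau_+,\kappa r).
\]
In the case of equality, $B=B_\star$ by Step~2, and $r=\|B_\star\|$ by strict monotonicity. Expanding the square gives $\|b_n-T_nB_\star\|^2\to0$, and hence $Q_n(b_n)\to\cE_\varphi(\kappa)$. This applies within every subsequence, so the claim follows.

\textbf{Step 6: We exclude vectors with the wrong error.} Let $R_0=R$ if $R<\infty$. Otherwise choose $R_0$ with $\underline L(\kappa R_0/2)>J_\star+1$. Fix $\eta>0$ and let
\[
\mathcal B_n=\{b:\|b\|\le R_0,\ |Q_n(b)-\cE_\varphi(\kappa)|\ge\eta\}.
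\]
For integers $m\ge2$ and $i,j\ge0$, define the cells
\[
\cW_n^{m,i,j}=\{w(b):\ b\in\mathcal B_n,\ \lfloor m\|w(b)^\flat\|\rfloor=i,\ \lfloor m\|b\|\rfloor=j\}.
\]
By Gaussian concentration and Borel--Cantelli, we can fix one sequence $(h_n)$ that satisfies \eqref{eq:typ} and has the following property. For every $(m,i,j)$, the supremum of $h_n^\top w/\sqrt n$ over the cell differs from the width of the cell by $o(1)$, along those $n$ for which the cell is nonempty.

By Step~5 and compactness, there is $\epsilon\in(0,1/4)$ such that, for large $n$ and all $b\in\mathcal B_n$,
\[
\Phi\big(\|w(b)^\flat\|,\ (h_n^\top w(b))_+/\sqrt n,\ \kappa\|b\|\big)\ge J_\star+4\epsilon .
\]
In each cell, apply this to a point that nearly maximizes $h_n^\top w$. Since $\Phi$ is uniformly continuous on compact sets, we can fix $m$ so that, with $\kappa_-=(1-1/m)\kappa$,
\[
\Phi\big(i/m,\ \omega(\cW_n^{m,i,j}),\ \kappa_-j/m\big)\ge J_\star+3\epsilon
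\]
for large $n$ and all nonempty cells. The indices $(i,j)$ lie in a fixed finite set. Every subsequence therefore has a further subsequence along which the same cells are nonempty and their widths converge. Apply Lemma~\ref{lem:low} to each cell, and \eqref{eq:shift} to $\|b\|>R_0$. We get, w.p.a.~1,
\begin{equation}\label{eq:lb}
M_{\kappa_-}(b)\ge J_\star+2\epsilon\quad\text{whenever }\|b\|\le R\text{ and }|Q_n(b)-\cE_\varphi(\kappa)|\ge\eta .
\end{equation}
The same argument on the whole ball, using only the inequality in Step~5, gives $\min_{\|b\|\le R}M_\kappa(b)\ge J_\star-o_P(1)$. With \eqref{eq:ub}, this proves convergence of the optimal value.

\textbf{Step 7: We obtain uniformity in the radius.} The objective $M_\kappa(b)$ is nondecreasing in $\kappa$. By \eqref{eq:ub} and \eqref{eq:lb}, w.p.a.~1 every minimizer $\hat b$, at every radius $\kappa'\in(\kappa_-,\kappa_+)$, satisfies $|Q_n(\hat b)-\cE_\varphi(\kappa)|<\eta$. Taking $\kappa'=\kappa$ proves convergence at each fixed radius. Using that convergence at $\kappa'$ gives $|\cE_\varphi(\kappa')-\cE_\varphi(\kappa)|\le\eta$ on the interval, so $\cE_\varphi$ is continuous. Finitely many such intervals cover $[\kappa_1,\kappa_2]$, and \eqref{eq:conv} follows.
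\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:spike}]
For every $p$, the objective is $\|Aw\|_1/n+0.9\|e_1+w\|$, with $w=b-e_1$. Take a net of the unit sphere with $e^{Cd}$ points and a small absolute mesh. Sub-Gaussian concentration, a union bound and $\|A\|_{\rm op}\le C\sqrt n$ show that, for small $\rho$ and both ensembles, w.p.a.~1
\[
\big|\|Aw\|_1/n-\E|a_1^\top w|\big|\le0.01\|w\|\quad\text{for all }w .
\]
For Gaussian entries, $\E|a_1^\top w|=\sqrt{2/\pi}\,\|w\|$, so the first term of the objective is $0.81$-Lipschitz. Hence $b=0$ is the only minimizer.

For Rademacher entries, Jensen's and Khintchine's inequalities give
\[
\E|a_1^\top w|\ge\max\{|w_1|,\|w\|/\sqrt3\}\ge0.9|w_1|+0.05\|w\| .
\]
Since $\|e_1+w\|\ge1-|w_1|$, the objective is at least $0.9+0.04\|w\|$. Hence $w=0$ is the only minimizer.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
\textbf{Step 1: We pass to a limit problem.} Put $J(\alpha,\tau,r)=\Phi(\alpha,\tau,\kappa r)$ and
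\[
\cK_n=\{(\alpha,\tau,r)\in[0,\infty)^3:\ \cW_n(\alpha,r)\ne\emptyset,\ \tau\le\omega(\cW_n(\alpha,r))\}.
\]
Widths are additive under Minkowski sums and continuous along decreasing sequences of compact sets. So $\cK_n$ is convex and closed. Problem \eqref{eq:width} amounts to minimizing $J$ on $\cK_n$.

Widths are translation invariant, and a linear map increases them by at most a factor equal to its operator norm. Since $\|w(b)\|\le\alpha$ implies $\|b\|\le C(1+\alpha)$, all points of $\cK_n$ satisfy
\begin{equation}\label{eq:thin}
\tau\le C(1+\alpha)\,\varpi_n\big(r/(1+\alpha)\big).
\end{equation}
On a sublevel set of $J$, the variable $r$ is bounded because $J\ge\underline L(\kappa r)$. By \eqref{eq:N} and \eqref{eq:thin}, $\tau\le\alpha/2$ there once $\alpha$ and $n$ are large. Also $L(u)\ge c_1|u|-C$ with $c_1>0$, so
\[
J\ge c_1\big(\alpha\sqrt{2/\pi}-\tau-\E|Z|\big)-C .
\]
Hence each sublevel set is bounded uniformly for large $n$. As $(\|\Sigma^{1/2}b_0\|,0,0)\in\cK_n$, minimizers exist for large $n$ and are bounded.

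Let $P_n=(\alpha_n,\omega(\cW_n(\alpha_n,r_n)),r_n)$. It suffices to work along a subsequence on which $P_n\to P_\star=(\alpha_\star,\tau_\star,r_\star)$ and $\cK_n\to\cK$ in the Painlev\'e--Kuratowski sense \cite[Theorem~4.18]{RW}. The set $\cK$ is convex and contains a point $P^0=(\alpha^0,0,0)$. The point $P_\star$ minimizes $J$ on $\cK$; call the minimum $J_\star$. By \eqref{eq:N} and \eqref{eq:thin}, $\tau>0$ implies $r>0$ on $\cK$.

\textbf{Step 2: All minimizers on $\cK$ have $\alpha=\alpha_\star$.} We first note that
\begin{equation}\label{eq:tight}
\text{at a minimizer }(\alpha,\tau,r)\text{, every optimal }D\text{ in \eqref{eq:Phi} has }\|D\|_{L^2}=\tau .
\end{equation}
Otherwise $\tau>0$, and so $r>0$. A small move toward $P^0$ would then lower $J$, by Lemma~\ref{lem:Phi}(ii) and (iii), exactly as in observation (a) above.

Suppose that two minimizers have $\alpha_1\ne\alpha_2$. Moving inside the segment between them, we may assume that $\alpha_1,\alpha_2>0$ and that $\tau_1,\tau_2$ are both positive or both zero. Let $(\lambda_i,D_i)$ be optimal in \eqref{eq:Phi}, and put $\ell_i=L_{\lambda_i,\kappa r_i}$ and $Y_i=Z+\alpha_iG$. Each $Y_i$ has a positive density. By convexity, the average of the two pairs is optimal at the midpoint. We shall find functions $f_1,f_2$, with $f_2$ not almost everywhere periodic, such that
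\begin{equation}\label{eq:ff}
f_1(Z+\alpha_1G)=f_2(Z+\alpha_2G)\quad\text{almost surely}.
\end{equation}

Suppose first that $\tau_1,\tau_2>0$. By \eqref{eq:tight} at the two points and their midpoint, $D_1/\tau_1=D_2/\tau_2$. By Jensen's inequality, $\E[D_i\mid Y_i]$ is also optimal, so it equals $D_i$ by \eqref{eq:tight}. Write $D_i/\tau_i=f_i(Y_i)$. Let $y_0$ minimize $\ell_2$. Setting $D_2$ to zero where $D_2(Y_2-y_0)>0$ does not increase the loss. By \eqref{eq:tight}, $f_2(y)(y-y_0)\le0$ almost everywhere. A periodic function with this property vanishes almost everywhere, and $f_2$ does not.

Suppose next that $\tau_1=\tau_2=0$. Then $\E\ell_i(Y_i)<\infty$, so $\ell_i$ is finite everywhere. Let $\bar\ell$ be $L_{\lambda,s}$ at the averaged parameters. Joint convexity gives
\[
\ell_1(y_1)+\ell_2(y_2)\ge2\bar\ell\big((y_1+y_2)/2\big),
\]
with equality almost surely at $(Y_1,Y_2)$. So $x\mapsto\ell_1(Y_1+x)+\ell_2(Y_2-x)$ is minimized at $0$. Convex functions are differentiable almost everywhere, and \eqref{eq:ff} follows with $f_i=\ell_i'$. This $f_2$ is monotone and nonconstant, so it is not periodic.

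Since $Z$ is not constant, Fubini's theorem gives two values $z'\ne z''$ of $Z$ for which \eqref{eq:ff} holds for almost every value of $G$. With $\varrho=\alpha_2/\alpha_1$, for almost every $y$,
\[
f_2\big(\varrho y+(1-\varrho)z'\big)=f_1(y)=f_2\big(\varrho y+(1-\varrho)z''\big).
\]
Thus $f_2$ has the nonzero period $(1-\varrho)(z'-z'')$, a contradiction.

\textbf{Step 3: We locate the estimator.} Let $M(b)=\cR_n(z+Aw(b),\kappa N(b))$ and fix $\eta\in(0,1)$. By Steps~1 and~2, there is $\epsilon>0$ such that, for large $n$, $J\ge J_\star+4\epsilon$ at all points of $\cK_n$ with $|\alpha-\alpha_\star|\ge\eta/2$. Divide the bounded set
\[
\mathcal B_n=\{b:\ \|w(b)\|\le\alpha_\star+1,\ \ \big|\|w(b)\|-\alpha_\star\big|\ge\eta\}
\]
into cells according to $i=\lfloor m\|w(b)\|\rfloor$ and $j=\lfloor mN(b)\rfloor$. If the image of a nonempty cell under $w(\cdot)$ has width $\omega$, then $((i+1)/m,\omega,(j+1)/m)\in\cK_n$. For a large fixed $m$, it follows that $J(i/m,\omega,j/m)\ge J_\star+3\epsilon$. Apply Lemma~\ref{lem:low} along subsequences on which the widths converge. It gives $\inf_{\mathcal B_n}M\ge J_\star+2\epsilon$ w.p.a.~1.

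For the upper bound, let $w_n(h)$ be the projection of $Th/\sqrt n$ onto $\cW_n(\alpha_n,r_n)$, where $T$ is a large constant. This point maximizes $h^\top w/\sqrt n-\|w\|^2/(2T)$ on the set, so
\[
h^\top w_n(h)/\sqrt n\ge\tau_\star-\alpha_\star^2/(2T)-o_P(1).
\]
If $\tau_\star=0$, use a constant map into the set instead. Now use Lemma~\ref{lem:up}, the bound $N\le\|\cdot\|$ and the continuity of $\Phi$. They give, w.p.a.~1, a point $b'$ with $\|w(b')\|<\alpha_\star+1$ and $M(b')\le J_\star+\epsilon$.

Thus w.p.a.~1 no minimizer of $M$ lies in $\mathcal B_n$. Nor can a minimizer have $\|w(b)\|>\alpha_\star+1$: the segment joining it to $b'$ would meet $\mathcal B_n$, while $M\le J_\star+\epsilon$ on this segment by convexity. So all minimizers satisfy $|\|w(\hat b)\|-\alpha_\star|<\eta$. Since $\alpha_n\to\alpha_\star$, the theorem follows.
\end{proof}

\end{document}
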